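# The Critical Inertia of Symmetric Boltzmann Machines under Parallel Operation

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Deterministic symmetric Boltzmann machines of polynomial size and weights are studied when each processor is updated independently with a fixed probability $0<p<1$. It is shown that their power changes abruptly when the self-loop at each processor reaches a fraction $p/(2-p)$ of its other weights. At any fixed larger fraction they converge in polynomial expected time, and so have threshold circuits of polynomial size. At any fixed smaller fraction they recognize, in exponential time, exactly PSPACE/poly, so that such circuits exist only if PSPACE $\subseteq$ P/poly. The lower bound is obtained from majority voting on unweighted bipartite graphs of bounded degree, with inputs and their complements supplied redundantly.*

**Keywords**—Boltzmann machine, Computational complexity, Expander, Majority network, Parallel operation, Phase transition, Threshold circuit.

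## 1. INTRODUCTION

Much of the appeal of networks with symmetric weights lies in the fact that they settle down. Their processors descend an energy function, and if the weights are small the descent is short. It is natural to ask how far this depends on the way in which the processors are scheduled.

Parberry and Schnitger (1989) simulated Boltzmann machines by threshold circuits of polynomial size, provided that the size, the weights and the running time are polynomial. They treated three modes of operation: *sequential*, *synchronous parallel*, and *parallel*, in which each processor is updated with some probability at each step. In support of the bound on running time (their Assumption 10), they observed that it is automatic for deterministic symmetric machines in the first two modes, by the arguments of Hopfield (1982) and Poljak and Sura (1983). The third mode was not discussed.

It will be shown here how far that assumption can be removed in the third mode. Let the update probability be a constant $0<p<1$. The deciding quantity is the *inertia* of the machine, which is essentially the ratio of a processor's self-loop to its other weights. Its critical value is

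$$\kappa=\frac{p}{2-p}.$$

Above $\kappa$, deterministic symmetric machines of polynomial size and weights converge in polynomial expected time, and the simulation needs no assumption on running time. Below $\kappa$, a polynomial-size simulation of those which run for exponential time exists if and only if PSPACE $\subseteq$ P/poly.

The example is of a very restricted kind. Let each vertex of an undirected graph, when updated, change state if more than a fraction $q$ of its neighbors disagree with it. If $q>1/(2-p)$, this process stops in expected time linear in the size of the graph. If $1/2\le q<1/(2-p)$, then on suitable graphs of bounded degree it simulates any directed threshold network of bounded degree and weights, with constant slowdown, for exponentially many steps. This includes ordinary majority voting, for every $0<p<1$.

Symmetric networks were previously known to reach polynomial space when given exponential weights (Orponen, 1996) or a specially designed schedule. The closest result is that of Goles, Montealegre, Salo, and Törmä (2016), who proved that prediction of majority networks is PSPACE-complete when the order of updating is supplied with the graph (see also Ríos Wilson & Theyssier, 2021). Their three-phase clocking is the model for the registers used below, but their clock is driven by the schedule, whereas a random schedule has no phases to offer. Rouquier, Regnault, and Thierry (2011) studied the minority rule under random updating, and describe a long-lived flashing phase at large $p$. The rule with quota $q$ is the proportional switching rule of Papp and Wattenhofer (2020), who bound its stabilization time. The exact critical value, and the universality of majority voting under independent random updating, appear to be new.

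Section 2 gives the definitions, and Section 3 proves convergence above $\kappa$. The example is then built in three stages. Section 4 removes the restriction to positive unit weights, Section 5 removes the inertia, and Section 6 removes the symmetry. Section 7 draws the consequences for threshold circuits.

## 2. SYMMETRIC MACHINES AND INERTIA

A machine has finitely many processors $v$, each with a state $x_v\in\{0,1\}$ (*inactive* or *active*) and an integer threshold $h(v)$. The edge from $u$ to $v$ has integer weight $w(u,v)$, and the *size* is the number of edges. As in Parberry and Schnitger (1989), there are assumed to be no more processors than edges. Write

$$X_v=\sum_u w(u,v)x_u-h(v).$$

A *deterministic* processor, when updated, becomes active iff $X_v\ge0$. At *temperature* $\tau>0$ it becomes active with probability $1/(1+e^{-X_v/\tau})$. A processor is *clamped* if its state cannot change; in a deterministic machine this can be arranged by a large self-loop.

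Step $t$ leads from time $t$ to time $t+1$. Under *synchronous* operation every processor is updated at every step. Under *parallel* operation each is updated with probability $p$, independently of all other choices.

A machine is *symmetric* if $w(u,v)=w(v,u)$ and $w(v,v)\ge0$ for all $u,v$. Put

$$\Delta_v=\sum_{u\ne v}|w(u,v)|,\qquad I_v=w(v,v)+1,\qquad F_v=\sum_{u\ne v}w(u,v)x_u.$$

An inactive deterministic processor is *unstable* (would change if updated) iff $F_v\ge h(v)$. An active one is unstable iff $F_v\le h(v)-I_v$. A *steady state* is one with no unstable processor. The machine has *inertia at least* $\lambda$ if $I_v\ge\lambda\Delta_v$ for every $v$.

For $1/2\le q<1$, the *$q$-majority network* on an undirected graph gives every edge weight 1, and gives a vertex of degree $d$ the threshold $\lfloor qd\rfloor+1$ and a self-loop of weight $2\lfloor qd\rfloor+1-d$. A deterministic vertex is then unstable iff more than $qd$ of its neighbors disagree with it. Since $I_v>(2q-1)d$, the inertia is at least $2q-1$. Note that $2q-1=\kappa$ exactly when $q=1/(2-p)$. When $q=1/2$ the self-loops serve only to break ties.

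A family of machines, one for each input length $n$, *recognizes* a language in time $T(n)$ if, when its $n$ input processors are started in states encoding the input, its output processor is correct at time $T(n)$ with probability at least a constant greater than $1/2$. All other processors start in fixed states. P/poly and PSPACE/poly are the classes decided in polynomial time and polynomial space with polynomial advice. The former is also the class with threshold circuits of polynomial size.

## 3. CONVERGENCE ABOVE THE CRITICAL INERTIA

Simultaneous changes can raise the energy. Estimating the expected rise is a familiar technique in parallel coordinate descent (Bradley, Kyrola, Bickson, & Guestrin, 2011). Bounding each interaction by its absolute value would require inertia greater than $p$. The value $\kappa$ is obtained by counting only the harmful interactions, and then shifting the thresholds in the energy function.

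**Theorem 1:** Let $0<p\le1$. Suppose that in a deterministic symmetric machine

$$g_v=\tfrac14\big((2-p)I_v-p\Delta_v\big)\ge g>0$$

for every $v$. Under parallel operation, from any initial state, the expected time to reach a steady state is at most

$$\frac1{pg}\sum_v\big(\Delta_v+|h(v)|+I_v\big).$$

**Proof:** Let $N_v$ be the sum of the absolute values of the negative weights at $v$. Define

$$\theta_v=(1-p/2)h(v)-pN_v/2-g_v,\qquad E(x)=-\sum_{u<v}w(u,v)x_ux_v+\sum_v\theta_vx_v .$$

Let $U$ be the set of unstable processors, and put $d_v=1-2x_v$ for every $v$. Each $v\in U$ independently adds $d_v$ to its state with probability $p$. The expected change in $E$ is therefore

$$-p\sum_{v\in U}d_v(F_v-\theta_v)-\frac{p^2}2\sum_{v\in U}\ \sum_{u\in U\setminus\{v\}}w(u,v)d_ud_v .$$

This is at most $-p\sum_{v\in U}\big(d_v(F_v-\theta_v)-pR_v/2\big)$, where

$$R_v=\sum_{u\ne v}\max\{0,-w(u,v)d_ud_v\}.$$

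If $v\in U$ is inactive, then $R_v=F_v+N_v$ and $F_v\ge h(v)$, so its summand is

$$(1-p/2)F_v-\theta_v-pN_v/2\ \ge\ g_v .$$

If $v\in U$ is active, then $R_v=\Delta_v-N_v-F_v$ and $F_v\le h(v)-I_v$, so its summand is

$$\theta_v-(1-p/2)F_v-p(\Delta_v-N_v)/2\ \ge\ (1-p/2)I_v-p\Delta_v/2-g_v=g_v .$$

Thus $E$ falls by at least $pg$ in expectation at every step until a steady state is reached. Since $|\theta_v|\le|h(v)|+\Delta_v/2+I_v$, the values of $E$ lie in an interval of length at most $\sum_v(\Delta_v+|h(v)|+I_v)$. The result follows by optional stopping. □

If the inertia is at least $\lambda>\kappa$, one may take $g=(1-\kappa/\lambda)/4$. In particular, for fixed $p$ and $q>1/(2-p)$, a $q$-majority network stops in expected time linear in its size.

The condition $g_v>0$ joins two classical ones. As $p\to0$ it becomes $w(v,v)\ge0$, which suffices for sequential convergence. At $p=1$ it is diagonal dominance, which suffices for synchronous convergence to a steady state (Goles-Chacc, Fogelman-Soulié, & Pellegrin, 1985).

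## 4. REMOVAL OF WEIGHTS AND INHIBITION

Throughout Sections 4–6, fix $0<p<1$ and $1/2\le q<1/(2-p)$. Put $r=1-p$ and $\lambda=2q-1$, so that $0\le\lambda<\kappa$.

Each signal will be carried by a population of vertices, and populations will be joined by expanders, as in reliable computation with noisy gates (von Neumann, 1956; Pippenger, 1985).

**Lemma 1** (Alon, 2021; see also Friedman, 2008)**:** For every even $d\ge4$ and all sufficiently large $M$, there is a $d$-regular graph on $M$ vertices whose eigenvalues, apart from the largest, have absolute value at most $2\sqrt{d-1}+1\le3\sqrt d$.

A *pattern* is a finite set of *nodes* with symmetric integer weights $J(i,j)$. Weights may be negative, and $J(i,i)$ may be non-zero. It is assumed that $J_i=\sum_j|J(i,j)|>0$ for every $i$. Given $M$ and an even $D\ge4$, a bipartite graph is built from the pattern as follows.

1. Each node $i$ has four *populations* $P(i,s,c)$, where $s=\pm1$ and $c\in\{0,1\}$. Each has $M$ vertices.
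2. For each ordered pair $(i,j)$ with $J(i,j)\ne0$, and each $s$, the population $P(i,s,0)$ is joined to $P(j,s\cdot\mathrm{sgn}J(i,j),1)$. The joining graph is the bipartite double cover of a graph of degree $|J(i,j)|D$ from Lemma 1.

Because $J$ is symmetric, every vertex of $P(i,s,c)$ has exactly $|J(i,j)|D$ neighbors in $P(j,s\cdot\mathrm{sgn}J(i,j),1-c)$. Consider the $q$-majority network on this graph under parallel operation.

The *value* of $P(i,+1,c)$ is the fraction of its vertices that are active. The value of $P(i,-1,c)$ is the fraction that are inactive. Thus each node has four values, and it is said to be *within* $\delta$ of a number if all four are. The *field* of a population of node $i$ is

$$\phi=\frac1{J_i}\sum_jJ(i,j)(2u_j-1),$$

where $u_j$ is the value of the population of $j$ to which it is joined. A step is *$\varepsilon$-regular* if every population, with value $u$ and field $\phi$, takes a new value within $\varepsilon$ of

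- $ru+p$, if $\phi>\lambda+\varepsilon$ (it *rises*);
- $ru$, if $\phi<-\lambda-\varepsilon$ (it *falls*);
- $u$, if $|\phi|<\lambda-\varepsilon$ (it *holds*).

Nothing is required for other values of $\phi$.

**Lemma 2:** Let $\varepsilon>0$, and let the processors be deterministic or have a fixed temperature $\tau$. There is a $D$, depending only on $\varepsilon$ and $\tau$, with the following property. If the pattern has $\nu$ nodes, and $M$ exceeds a constant depending only on $D$ and the largest absolute weight, then from any state the next step is $\varepsilon$-regular with probability at least $1-8\nu e^{-\varepsilon^2M/2}$. This remains true if one further vertex is joined to any set of vertices and, when $q=1/2$, if the self-loops are deleted.

**Proof:** Consider a population with $s=+1$. The case $s=-1$ is the same with active and inactive interchanged. Give active vertices the sign $+1$ and inactive ones $-1$, and let $\psi(v)$ be the average sign of the neighbors of $v$.

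For each $j$, the average sign of the neighbors of $v$ in node $j$ has mean $\mathrm{sgn}J(i,j)\,(2u_j-1)$ over the population. By Lemma 1 its mean square deviation is at most $9/D$. Now $\psi$ is a convex combination of these averages, so it has mean $\phi$ and mean square deviation at most $9/D$.

Call $v$ *typical* if $|\psi(v)-\phi|\le\varepsilon/4$. All but a fraction $144/(\varepsilon^2D)$ of the population are typical. One additional neighbor changes $\psi(v)$ by at most $2/D$, which may be assumed to be at most $\varepsilon/4$.

An inactive vertex is unstable iff $\psi>\lambda$, and an active one iff $\psi<-\lambda$. In the three cases of the definition, a typical vertex has, respectively,

$$\psi>\lambda+\varepsilon/2,\qquad\psi<-\lambda-\varepsilon/2,\qquad|\psi|<\lambda-\varepsilon/2.$$

If deterministic and updated, it therefore becomes active, becomes inactive, or keeps its state. Moreover its number of active neighbors differs by at least $\varepsilon D/4$ from both $qd$ and $(1-q)d$, where $d$ is its degree. Hence $|X_v|\ge\varepsilon D/4-2$, even if a unit self-loop is deleted. At temperature $\tau$ it departs from the deterministic decision with probability at most $e^{-(\varepsilon D/4-2)/\tau}$.

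For large $D$, the expected new value is thus within $\varepsilon/2$ of the required one. Given the present state, the vertices act independently. By the inequality of Hoeffding (1963), the new value is more than $\varepsilon/2$ from its expectation with probability at most $2e^{-\varepsilon^2M/2}$. There are $4\nu$ populations. □

## 5. REMOVAL OF INERTIA

A node with a strong negative weight to itself can oscillate between the values $(1\pm\kappa)/2$, since

$$r\,\frac{1+\kappa}2=\frac{1-\kappa}2,\qquad r\,\frac{1-\kappa}2+p=\frac{1+\kappa}2 .\tag{1}$$

The field that it generates has amplitude close to $\kappa$. When $\lambda<\kappa$, this is enough to sustain the oscillation, and also to cancel the inertia of another node.

A *design* is a finite set of *units* with symmetric integer weights $K(i,j)$ and integer thresholds $\theta(i)$. Self-weights are allowed. Some units, which have no self-weight, are declared *fixed*, and start with value 0 or 1. The design has *weight at most* $W_0$ if $\sum_j|K(i,j)|+|\theta(i)|\le W_0$ for every $i$.

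Each unit will become a node, and so will have four values. Its *drive* is

$$f=\sum_jK(i,j)u_j-\theta(i).$$

The drive is called *positive* if $f\ge1$ for every choice of the $u_j$ among the values of the units $j$. It is *negative* if $f\le-1$ for every such choice.

**Lemma 3:** For every $W_0$ and $\delta>0$ there are constants $0<\varepsilon\le\delta$ and $W_1$, depending only on $p,q,W_0,\delta$, as follows. Any design of weight at most $W_0$ can be turned into a pattern, with all $J_i\le W_1$, by adding at most three nodes per unit with prescribed initial values. If $M\ge1/\varepsilon$, then as long as all steps are $\varepsilon$-regular, each fixed unit stays within $\delta$ of its initial value. Every other unit moves according to this table, with error at most $\delta$ per step.

| | positive drive | negative drive |
|---|---|---|
| $\lambda=0$, any step | rises | falls |
| $\lambda>0$, even step | rises | holds |
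| $\lambda>0$, odd step | holds | falls |

**Proof:** Let $Y$ be a large even integer, and let $B$ be an even integer nearest to $\lambda Y/\kappa$. Since $\lambda<\kappa$, $Y$ can be chosen so that $Y-B\ge4W_0$ and, if $\lambda>0$, so that $\lambda Y\ge2W_0+2$. Next choose an integer $\Lambda>Y$, and then $\varepsilon>0$, so that

$$\frac{(\kappa-2\varepsilon/p)\Lambda-Y}{\Lambda+Y}>\lambda+\varepsilon,\qquad\frac{2\varepsilon Y}p\le1,\qquad\frac\varepsilon p\le\delta .\tag{2}$$

This too is possible because $\lambda<\kappa$.

Put $J(i,j)=2K(i,j)$ between units, except that each fixed unit gets self-weight $\Lambda$. Join every other unit $i$ to three nodes of its own:

1. A *metronome*, by weight $B$. It has self-weight $-\Lambda$, and its initial value is $(1+\kappa)/2$, rounded to a multiple of $1/M$.
2. Two *anchors*, by weights $b$ and $-b'$. Each has self-weight $\Lambda$ and initial value 1.

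Here $b$ and $b'$ are determined by

$$b-b'=2\sum_jK(i,j)-4\theta(i),\qquad b+b'=Y-B-2\sum_j|K(i,j)|.$$

Both right-hand sides are even, and $Y-B\ge4W_0$, so $b$ and $b'$ are non-negative integers. Note that $J_i=Y$.

At time $t$, each metronome is within $\varepsilon/p$ of $(1+(-1)^t\kappa)/2$, and each anchor or fixed unit is within $\varepsilon/p$ of its initial value. This is proved by induction. Each of these nodes has total weight at most $Y$ apart from its self-weight. So by (2) its fields exceed $\lambda+\varepsilon$ in absolute value, with the sign given by the self-weight term. A metronome therefore falls at even steps and rises at odd steps, as in (1), and the other nodes move toward their initial values. In each case the new error is at most $r\varepsilon/p+\varepsilon=\varepsilon/p$.

Now take a population of a unit which is not fixed. Since $|\kappa B-\lambda Y|\le1$ and $2\varepsilon Y/p\le1$, its field satisfies

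$$\big|\,Y\phi-4f-(-1)^t\lambda Y\,\big|\le2 .$$

Also $\varepsilon Y<1$ and $|f|\le W_0$. Suppose that $f\ge1$. If $t$ is even or $\lambda=0$, then $Y\phi\ge\lambda Y+2$, so the population rises. If $t$ is odd and $\lambda>0$, then

$$-\lambda Y+2\le Y\phi\le-\lambda Y+4W_0+2\le\lambda Y-2,$$

so it holds. The case $f\le-1$ is symmetric. □

## 6. REMOVAL OF SYMMETRY

Let $\mathcal N$ be a deterministic machine under synchronous operation, not necessarily symmetric. Its input processors are clamped and have no incoming edges, and its other processors start in fixed states. Say that $\mathcal N$ has *weight at most* $W$ if

$$\sum_j\big(|w(j,i)|+|w(i,j)|\big)+|h(i)|\le W$$

for every $i$. Write $x_i(t)$ for the state of processor $i$ at time $t$.

**Theorem 2:** Fix $0<p<1$, $1/2\le q<1/(2-p)$ and an integer $W\ge1$. There are positive constants $C,c,R$ with the following property. For every such $\mathcal N$ with $S$ processors and weight at most $W$, and every $M\ge C$, there are

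1. a bipartite graph with at most $CSM$ vertices and degree at most $C$;
2. an initial state in which each vertex holds a constant, an input bit, or the complement of an input bit;
3. sets $P_{i,0},P_{i,1},P_{i,2}$ of $M$ vertices for each non-input processor $i$.

Run the $q$-majority network on this graph under parallel operation. For every input and every $T\ge1$, with probability at least $1-CSTe^{-cM}$, for all $t\le T$ and all non-input $i$, at least nine-tenths of $P_{i,\,t\bmod3}$ are in state $x_i(t)$ at time $Rt$.

This holds for deterministic processors, and also at any fixed temperature, on which the constants then depend. For $q=1/2$ the self-loops may be deleted.

**Proof:** A design will be described, to which Lemmas 3 and 2 are then applied. Put

$$H=8W+8,\qquad\eta=\min\Big\{\frac1{5H},\frac{1-q}2\Big\}.$$

Choose an even $L$ with $r^{L/2}\le\eta/2$, and let $Q=3L+2$. The weights of the design will depend only on these quantities, $p$ and $q$. The constant $\delta\le p\eta/6$ of Lemma 3 is chosen after them. Assume for now that all steps are $\varepsilon$-regular.

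*Settling.* Suppose that for $n$ steps a unit makes the same moves as an error-free reference sequence, and never holds twice in succession. Each pair of steps turns a discrepancy $e$ into at most $re+2\delta$. An initial discrepancy $e_0$ therefore becomes at most

$$r^{\lfloor n/2\rfloor}e_0+3\delta/p.\tag{3}$$

Say that a unit is *settled at 1* at time $t$ if its drive was positive at each of the $L$ preceding times, or if it started at 1 and its drive was positive at all earlier times. Define *settled at 0* in the same way, using negative drive. By the table and (3), a unit settled at 0 or 1 is within $\eta$ of that value. It remains settled as long as its drive keeps its sign.

*The sawtooth.* The metronome is too fast to serve as a clock. A slow oscillation is obtained from a self-inhibiting unit with a lopsided threshold, which follows the map studied by Nagumo and Sato (1972). Let $k=6Q-1$ if $\lambda=0$, and $k=3Q$ if $\lambda>0$. Put

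$$z_j=\frac{p\,r^j}{1-r^{k+1}}\qquad(0\le j\le k).$$

Then $1>z_0>\dots>z_k>0$, $z_{j+1}=rz_j$, and $z_0=rz_k+p$. Define a sequence of period $6Q$ by setting, for $1\le t\le6Q$,

$$z(t)=z_{t-1}\ \text{ if }\lambda=0,\qquad z(t)=z_{\lfloor t/2\rfloor}\ \text{ if }\lambda>0.$$

In both cases $z(0)=z_k$. This is exactly the sequence that the table produces, without error, when the drive is positive at the value $z_k$ and negative at all larger values. It is non-increasing for $1\le t\le6Q$, and $z(2L+1)>z(2L+2)$.

A *timer* consists of two units, a *sawtooth* and a *follower*. The follower will be joined to one further unit, by a weight of absolute value at most $2H$. Choose integers $K_1>0$ and $\theta_1$, and then $K_2>0$ and $\theta_2$, so that

$$K_1z(2L+1)-\theta_1\ge2H+2,\qquad K_1z(2L+2)-\theta_1\le-2H-2,$$

$$\theta_2-K_2z_k\ge K_1+2,\qquad\theta_2-K_2z_{k-1}\le-K_1-2 .$$

Join the two units by weight $K_1$, and give the follower threshold $\theta_1$. Give the sawtooth self-weight $-K_2$ and threshold $-\theta_2$. Require that $(4\delta/p)\max\{K_1,K_2\}\le1$.

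Start the follower at 0, and the sawtooth at $z(0)$ rounded to a multiple of $1/M$. Whenever the sawtooth is within $4\delta/p$ of $z(t)$, its drive has the sign needed to follow $z$, whatever the values of the follower. By (3) and induction it is always within $4\delta/p$ of $z(t)$.

The follower's drive is therefore positive at times $1,\dots,2L+1$ modulo $6Q$, and negative at all other times. Hence, modulo $6Q$, the follower is settled at 1 at times $L+1,\dots,2L+2$, and settled at 0 at times $Q,\dots,6Q$.

Let *slot* $j$ consist of the times $jQ,\dots,(j+1)Q-1$. Since $Q$ is even, starting the sawtooth at $z(-jQ)$ instead shifts the whole timer by $j$ slots. Thus for each residue $j$ modulo 6 there is a timer whose follower is settled at 1 for at least $L$ consecutive times in every slot congruent to $j$, and is settled at 0 throughout all other slots.

*The registers.* Each input processor $j$ of $\mathcal N$ becomes a fixed unit with value $x_j$. Each other processor $i$ becomes three *registers* $(i,\ell)$, one in each *layer* $\ell$ modulo 3. The register $(i,\ell)$ has threshold $8h(i)-4+H$ and the following weights:

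1. $8w(j,i)$ to $(j,\ell-1)$, or to the fixed unit $j$ if $j$ is an input. By symmetry it also has weight $8w(i,j)$ to $(j,\ell+1)$.
2. $2H$ to itself.
3. $H$ to the follower of its own *sense* timer, which operates in slots congruent to $2(\ell-1)$.
4. $-2H$ to the follower of its own *clear* timer, which operates in slots congruent to $2\ell+1$.

Let $u$, $\alpha$ and $\beta$ be values of the register, its sense follower and its clear follower. Its drive is

$$f=\gamma+2Hu-H(1-\alpha)-2H\beta,$$

where

$$\gamma=8\Big(\sum_jw(j,i)u_{j,\ell-1}-h(i)\Big)+4+8\sum_jw(i,j)u_{j,\ell+1}.$$

For an input $j$, the symbol $u_{j,\ell-1}$ denotes a value of the fixed unit. Since $|\gamma|\le H-4$ and $H\eta\le1/5$, the following hold.

(i) If the register is settled at 1 and its clear follower at 0, then $f\ge4-4H\eta$. The drive is positive.

(ii) Suppose the sense follower is settled at 0. If either the register is settled at 0 or its clear follower is settled at 1, then $f\le-4+3H\eta$. The drive is negative.

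(iii) Suppose layer $\ell-1$ is settled at $x(t)$, and that layer $\ell+1$ and the clear follower are settled at 0. Then $\gamma\ge4-H\eta$ if $x_i(t+1)=1$, and $\gamma\le-4+H\eta$ otherwise.

- If $x_i(t+1)=1$ and the sense follower is settled at 1, then $f\ge4-4H\eta$. The drive is positive.
- If $x_i(t+1)=0$ and the register is settled at 0, then $f\le-4+3H\eta$. The drive is negative.

Start layer 0 at $x(0)$ and the other layers at 0. It is claimed that at time $2Qt$, layer $t$ is settled at $x(t)$ and the other two layers are settled at 0. Assume this for some $t$.

During slot $2t$, every follower is settled at 0 except the sense followers of layer $t+1$. By (i) and (ii), layers $t$ and $t+2$ stay settled, so (iii) applies to layer $t+1$ throughout the slot. A register with $x_i(t+1)=0$ stays settled at 0. One with $x_i(t+1)=1$ has positive drive for $L$ consecutive times, so it becomes settled at 1, and remains so by (i).

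During slot $2t+1$, every follower is settled at 0 except the clear followers of layer $t$. By (i) and (ii), layers $t+1$ and $t+2$ stay settled. By (ii), layer $t$ becomes settled at 0 and remains so. This proves the claim. It also shows that, for $t\ge1$, layer $t$ is settled at $x(t)$ at all times from $(2t-1)Q$ to $2tQ$.

Finally, take $R=2Q$ and $P_{i,\ell}=P((i,\ell),+1,0)$. The design has at most $15S$ units and bounded weight. The pattern therefore has at most $60S$ nodes, and the graph has degree at most $W_1D$. Only the populations of the fixed units start in states that depend on the input. By Lemma 2, the first $RT$ steps are all $\varepsilon$-regular except with probability at most $480\,SRT\,e^{-\varepsilon^2M/2}$. □

Taking $\mathcal N$ to be a single processor that alternates shows that, for $q<1/(2-p)$, the time needed to reach a steady state can be exponential in the number of vertices, even at bounded degree.

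## 7. SYMMETRIC MACHINES AND THRESHOLD CIRCUITS

Let $\mathcal C(p,\lambda)$ be the class of languages recognized under parallel operation by families of deterministic symmetric machines with inertia at least $\lambda$, with size, weights and thresholds polynomial in $n$, and with running time $2^{n^{O(1)}}$.

**Theorem 3:** Fix $0<p<1$ and $\lambda\ge0$.

(a) If $\lambda>p/(2-p)$, every language in $\mathcal C(p,\lambda)$ has threshold circuits of polynomial size.

(b) If $\lambda<p/(2-p)$, then $\mathcal C(p,\lambda)=$ PSPACE/poly. Consequently, all of its languages have threshold circuits of polynomial size if and only if PSPACE $\subseteq$ P/poly.

**Proof:** (a) Suppose the machines are correct with probability at least $1/2+\rho$. By Theorem 1 and Markov's inequality, there is a polynomial $T_0(n)$ such that they are in a steady state at time $T_0(n)$ with probability at least $1-\rho/2$. Reading the output at time $\min\{T(n),T_0(n)\}$ gives a family with polynomial running time which is correct with probability at least $1/2+\rho/2$. The simulation of Parberry and Schnitger (1989) turns any such family, of polynomial size and weights, into threshold circuits of polynomial size.

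(b) A probabilistic Turing machine can simulate the family in polynomial space. It takes as advice the finite machine, $T(n)$, and polynomially many binary digits of $p$. There are only $2^{n^{O(1)}}$ random choices, so the rounding of $p$ can be made to change the acceptance probability by less than $\rho/2$. Probabilistic polynomial space equals PSPACE (Borodin, Cook, & Pippenger, 1983). Hence $\mathcal C(p,\lambda)\subseteq$ PSPACE/poly.

Conversely, take a language in PSPACE/poly. It is decided by a one-tape Turing machine in polynomial space, with the input on a read-only track and the advice on the initial tape. It may be assumed to halt within $2^{n^{O(1)}}$ steps and to keep its answer in the first cell.

Encode each cell, with the control state if the head is present, in a constant number of bits. Each new bit depends on a constant number of nearby bits. Writing these dependencies in disjunctive normal form gives a synchronous machine $\mathcal N$ of polynomial size and bounded weight, which takes two steps for each step of the Turing machine. One of its processors $i$ holds the answer at some even time $T=2^{n^{O(1)}}$.

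Apply Theorem 2 with $q=(1+\lambda)/2$, and with a polynomial $M$ for which $CSTe^{-cM}\le1/10$. The network has inertia at least $\lambda$. It remains to give it one processor per input bit and a single output processor.

The populations of a fixed unit start unanimous. Since $\Lambda>Y$, most neighbors of each of their vertices lie in another such population with the same state, so they never change. Replace the four populations for the input $x_j$ by one clamped processor. A vertex which had $m$ neighbors holding $x_j$ receives an edge of weight $m$ to this processor. A vertex which had $m$ neighbors holding $1-x_j$ receives an edge of weight $-m$, and its threshold is lowered by $m$. The behavior and inertia of the remaining vertices are unchanged. The clamping self-loop can be taken large enough to give the new processor inertia at least $\lambda$.

As output, add one $q$-majority vertex joined to all of $P_{i,\,T\bmod3}$, as Lemma 2 permits. Suppose all steps are $\varepsilon$-regular. Then during the $Q$ steps preceding time $RT$, a fraction at least $1-\eta>q$ of its neighbors hold the answer. The output vertex is therefore correct at time $RT$ if it is updated at any of these steps. The total probability of error is at most $1/10+r^Q<1/3$.

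The last assertion holds because PSPACE/poly $\subseteq$ P/poly if and only if PSPACE $\subseteq$ P/poly. □

## 8. CONCLUSION

For deterministic symmetric machines under parallel operation, the assumption of fast computation can be discarded when the inertia exceeds $p/(2-p)$. At any smaller inertia it cannot, unless PSPACE $\subseteq$ P/poly. Randomness in the schedule thus gives small symmetric weights a power which, on the same hypothesis, they have in neither of the other two modes. The restrictions under which this has been proved are collected below.

1. *Update probability.* All processors share one constant $0<p<1$. The example fails at $p=1$, as it must by the result of Poljak and Sura (1983), because the sawtooth then has no gradual decay.

2. *Temperature.* Theorems 1 and 3 concern deterministic processors. Theorem 2 also holds at any fixed temperature.

3. *Input and output.* Theorem 2 has bounded degree and positive unit weights, but uses redundant inputs and outputs. Complemented inputs are unavoidable there, since a machine without inhibition is monotone. In Theorem 3 the input and output processors have large degree, and edges from the inputs have bounded weights of either sign.

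4. *Initial state and termination.* The graph and its initial state are specially constructed. The output is read at a prescribed time, and nothing is claimed about the steady state eventually reached.

5. *The critical value.* The case $\lambda=\kappa$ is not settled for general machines. For $q$-majority networks with $q=1/(2-p)$ and $p$ rational, it lies on the convergent side. Each $4g_v$ is then a positive multiple of the reciprocal of the denominator of $p$, so Theorem 1 applies.

6. *Constants.* The degree in Theorem 2 is large, and no attempt has been made to minimize it. Some degree is needed: by Theorem 1, any deterministic symmetric machine with $p(\Delta_v+1)<2$ for all $v$ has every $g_v>0$, even without self-loops.
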